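# A Short Proof of Consistency for $L_2$Boosting with Regression Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Bühlmann's theorem that $L_2$Boosting with trees having $p+1$ terminal nodes is consistent for every square-integrable regression function on $\mathbb{R}^p$. The squared norms of the fitted trees add up to at most the mean squared response. This inequality bounds both the training error, by the pigeonhole principle, and the coefficients of the estimate, by the Cauchy–Schwarz inequality. The proof needs no population algorithm, no error recursion and no truncation. It also allows heteroscedastic errors and polynomially many iterations in place of $o(\log n)$.

**Key Words:** boosting, consistency, early stopping, matching pursuit, nonparametric regression, regression trees

## 1 Introduction

Boosting began as a classification method (Freund and Schapire, 1996) and was carried over to regression by Friedman (2001). With the squared error loss it fits a base learner repeatedly to the current residuals, and is known as $L_2$Boosting or as matching pursuit (Mallat and Zhang, 1993). Bühlmann (2002) showed that $L_2$Boosting with regression trees, stopped early, is consistent under second moment conditions alone. His proof compares a sample, a semi-population and a population version of the algorithm. It follows the estimation errors through the iterations, and it relies on a Donsker theorem and on the convergence theorem for matching pursuit.

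Later analyses of boosting compare the training error with that of a fixed reference function and then apply a uniform law of large numbers; see Zhang and Yu (2005), Bartlett and Traskin (2007) and Bach (2024, Ch. 10). The consistency theorems in the first two works concern classification, where the response is bounded. Bühlmann (2006) treats linear models, Biau and Cadre (2021) obtain consistency through a penalty, and Delong et al. (2026) study the convergence of tree boosting on the training sample. We know of no second proof of the 2002 theorem, in which neither the response nor the estimate is bounded.

Our proof follows the plan of these later analyses and shortens both of its halves. For the training error, we look at a single well-chosen iteration, so there is no recursion to solve. For the uniform law, we use that a product of two rectangle indicators is again a rectangle indicator. The squared loss can then simply be expanded, which replaces truncation and contraction inequalities and requires only a second moment.

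Several ingredients come from earlier work. Using square-summability to find a good iteration is the idea of Jones (1987); Biau and Cadre (2021) use a related subsequence argument. Training error bounds of order $(\log m)^{-1/2}$ after $m$ steps, together with the $\sqrt m$ growth of the coefficients, appear in Bartlett and Traskin (2007), who build on Bickel et al. (2006). The completeness of trees with $p+1$ terminal nodes is due to Breiman (2000). The symmetrization argument is classical (cf. van der Vaart and Wellner, 1996). Everything we need from these sources is proved in section 6.

## 2 The $L_2$Boosting algorithm

The data are $(X_1,Y_1),\dots,(X_n,Y_n)\in\mathbb{R}^p\times\mathbb{R}$, and $\mathbf Y=(Y_1,\dots,Y_n)$. We write $\langle u,v\rangle_n=n^{-1}\sum_i u_iv_i$, with norm $\|\cdot\|_n$. In these expressions a function stands for its vector of values at $X_1,\dots,X_n$.

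A *rectangle* is a set $\{x\in\mathbb{R}^p:\alpha_j<x_j\le\beta_j \text{ for all } j\}$ with $\alpha_j,\beta_j\in[-\infty,\infty]$. It may be empty, so the intersection of two rectangles is a rectangle. A *tree partition* arises from $\mathbb{R}^p$ by at most $d-1$ cuts, each dividing one cell into its parts with $x_j\le b$ and $x_j>b$. Its cells, the terminal nodes, are rectangles.

A tree partition is *admissible* if every cell contains at least $N=N_n\ge1$ observations. Let $\mathcal G$ be the class of functions that are constant on the cells of some admissible partition.

**Algorithm.** Put $\hat F_0=0$ and $U_0=\mathbf Y$. For $k=1,2,\dots$, let

$$
\hat g_k\in\operatorname*{argmin}_{g\in\mathcal G}\|U_{k-1}-g\|_n,\qquad \hat F_k=\hat F_{k-1}+\hat g_k,\qquad U_k=\mathbf Y-\hat F_k. \tag{2.1}
$$

The minimum is attained because the sample has only finitely many partitions. Ties, including the position of a cut between observed values, may be broken by any measurable rule. This is the least squares base procedure defined in (2.1) and (2.4) of Bühlmann (2002).

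## 3 Consistency

We make two assumptions.

(A) The pairs $(X_i,Y_i)$ are i.i.d. copies of $(X,Y)$, and $\mathbb{E}Y^2<\infty$.

(B) The node size $N$ and the number of iterations $m_n$ satisfy $N=o(n)$, $m_n\to\infty$ and $m_n\sqrt{n\log n}=o(N)$.

Let $P$ be the law of $X$, let $\|\cdot\|$ be the norm of $L_2(P)$, and let $f(x)=\mathbb{E}[Y|X=x]$.

**Theorem 1** *Assume (A) and (B), and fix $d\ge p+1$. Then*

$$
\mathbb{E}_X|\hat F_{m_n}(X)-f(X)|^2=\|\hat F_{m_n}-f\|^2=o_P(1)\quad(n\to\infty).
$$

The proof is in section 6. Theorem 1 of Bühlmann (2002) is the special case in which $d=p+1$, the errors $Y_i-f(X_i)$ are independent of the predictors, $n^{-2/3}N\to\infty$ and $m_n=o(\log n)$. For such $N$, assumption (B) allows $m_n$ as large as $n^{1/6}/\sqrt{\log n}$.

The requirement $N=o(n)$ is tacit in the original statement, which fails without it; see section 4.1. Requiring exactly $d$ terminal nodes, rather than at most $d$, makes no difference; see section 4.2.

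The results of that paper for smaller trees and for classification follow as well.

**Corollary 1** *Assume (A) and (B), and let $2\le d\le p$. Let $T_d$ be the closed linear span in $L_2(P)$ of the square-integrable functions that depend on at most $d-1$ coordinates, and let $f^*$ be the projection of $f$ onto $T_d$. Then $\|\hat F_{m_n}-f^*\|^2=o_P(1)$.*

**Theorem 2** *In the setting of Theorem 1, let $Y\in\{0,1\}$. Then the misclassification risk of $\mathbf 1_{[\hat F_{m_n}>1/2]}$ converges in probability to the Bayes risk.*

Proof: The excess risk is the $P$-integral of $|2f-1|$ over the set where the classifier differs from $\mathbf 1_{[f>1/2]}$. On this set $|2f-1|\le2|\hat F_{m_n}-f|$, so the excess risk is at most $2\|\hat F_{m_n}-f\|$. $\square$

**Remark 1.** The final bound (6.3) holds for all $m\ge 2$ simultaneously. Hence $m_n$ may depend on the data, provided that (B) holds in probability.

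## 4 Node size, tree size and inexact fitting

This section concerns the conventions of section 2. The proofs in section 6 do not depend on it.

### 4.1 The node size must be $o(n)$

Let $p=1$, let $X$ be uniform on $[0,1]$, and let $f(x)=x$. Suppose that $cn\le N\le n$ along a subsequence, with $c>0$. The leftmost cell of every admissible partition contains the $N$ smallest observations. With probability tending to one, every $\hat F_m$ is therefore constant on $[0,c/2]$, and then $\|\hat F_m-f\|^2\ge c^3/96$. Bühlmann (2002) uses $N=o(n)$ in the proof of his Lemma 3, where fixed rectangles have to become admissible.

### 4.2 Exactly $d$ terminal nodes

Call a tree partition *proper* if all its cells have positive probability. If $P$ is concentrated on fewer than $d$ points, no partition with exactly $d$ cells is admissible, and that version of the algorithm is undefined.

Otherwise, a proper partition with fewer than $d$ cells has a cell on which $P$ is not concentrated at one point. Some coordinate is non-degenerate on this cell, so one cut divides it into two parts of positive probability. Thus every proper partition can be refined to a proper partition with exactly $d$ cells. The span in Lemma 3 is therefore the same under both conventions, and the rest of the proof is unchanged.

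### 4.3 Shrinkage and inexact search

Fix $\nu,\rho\in(0,1]$. Suppose that $\hat g_k$ is the least squares fit on some admissible partition, that its norm $a_k=\|\hat g_k\|_n$ is at least $\rho$ times that of the best fit, and that the update is $\nu\hat g_k$.

In (6.1), the decrease $a_k^2$ then becomes $\nu(2-\nu)a_k^2\ge(\nu a_k)^2$, and the inequality acquires a factor $1/\rho$. The proof of Lemma 1, with $\nu a_k$ in place of $a_k$, gives (i) unchanged and (ii) with an extra factor $1/(\rho\nu)$. So the results of section 3 continue to hold. Like the original proof, ours does not cover split-by-split search heuristics that carry no such guarantee.

## 5 Conclusions

The consistency of $L_2$Boosting with trees follows from Pythagoras' theorem, a count of rectangles, and the fact that a distribution function determines its measure. Table 5.1 compares the argument with its closest predecessors.

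| reference | setting | optimization error | estimation error |
|---|---|---|---|
| this paper | regression, $\mathbb{E}Y^2<\infty$ | one iteration, found by pigeonhole | expand the square, count rectangles |
| Bühlmann (2002) | regression, $\mathbb{E}Y^2<\infty$ | convergence theorem for matching pursuit | Donsker theorem, error recursion |
| Zhang and Yu (2005) | classification, restricted steps | recursion for the excess loss | Rademacher bound for Lipschitz losses |
| Bartlett and Traskin (2007) | classification, AdaBoost | curvature bounds summed over the steps | truncation, pseudo-dimension |

Table 5.1: Tools used in consistency proofs for boosting with early stopping.

Avoiding the error recursion also explains the wider range of $m_n$. The bound (6.5) of Bühlmann (2002) is of order $2^{m}nN^{-3/2}$. It does not tend to zero on the whole range stated there, as $N\approx n^{2/3}\log n$ and $m\approx\sqrt{\log n}$ show. The corresponding term below is of order $m\sqrt{n\log n}/N$, which covers that entire range.

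## 6 Proofs

We say that $F$ has *weight at most $L$* if $F=\sum_jc_j\mathbf 1_{R_j}$ for finitely many rectangles $R_j$, with $\sum_j|c_j|\le L$. Put $s=\|\mathbf Y\|_n$, and define

$$
\begin{aligned}
Q(F)&=\mathbb{E}[F(X)^2-2YF(X)]=\|F-f\|^2-\|f\|^2,\\
Q_n(F)&=n^{-1}\sum_{i=1}^n\big[F(X_i)^2-2Y_iF(X_i)\big]=\|\mathbf Y-F\|_n^2-s^2.
\end{aligned}
$$

The first lemma is deterministic, and it is the only one that involves the algorithm.

**Lemma 1** *Let $m\ge2$.*

*(i) $\hat F_m$ has weight at most $s\sqrt{dmn/N}$.*

*(ii) Let $h=\sum_jc_j\mathbf 1_{R_j}$, where each $R_j$ is a cell of some admissible partition, and let $V=\sum_j|c_j|$. Then*

$$
Q_n(\hat F_m)-Q_n(h)\le\frac{2s(V+s)}{\sqrt{\log m}}.
$$

Proof: Put $a_k=\|\hat g_k\|_n$. On a given partition, the least squares fit is the orthogonal projection of $U_{k-1}$ onto the functions that are constant on the cells. By Pythagoras' theorem, (2.1) selects the projection of largest norm. Hence

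$$
\|U_k\|_n^2=\|U_{k-1}\|_n^2-a_k^2,\qquad |\langle U_{k-1},g\rangle_n|\le a_k\|g\|_n\quad(g\in\mathcal G). \tag{6.1}
$$

For the inequality, replace $U_{k-1}$ by its projection for the partition of $g$ and apply Cauchy–Schwarz. Summing the identity gives

$$
a_1^2+\dots+a_m^2\le s^2. \tag{6.2}
$$

(i) Each cell holds at least a fraction $N/n$ of the sample, so the squared cell values of $\hat g_k$ sum to at most $a_k^2n/N$. By (6.2), $\hat F_m$ is thus a combination of at most $dm$ rectangle indicators whose squared coefficients sum to at most $s^2n/N$. Now apply Cauchy–Schwarz.

(ii) Since $\sum_{k\le m}1/k\ge\log m$, (6.2) shows that some $k\le m$ satisfies $ka_k^2\le s^2/\log m$. For this $k$,

$$
\begin{aligned}
Q_n(\hat F_m)-Q_n(h)&\le\|U_{k-1}\|_n^2-\|\mathbf Y-h\|_n^2\\
&\le2\langle U_{k-1},\,h-\hat F_{k-1}\rangle_n\\
&\le2a_k(V+a_1+\dots+a_{k-1})\\
&\le2a_k\sqrt k\,(V+s)\ \le\ 2s(V+s)/\sqrt{\log m}.
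\end{aligned}
$$

The first line uses $\|U_m\|_n\le\|U_{k-1}\|_n$. The second is $\|u\|_n^2-\|v\|_n^2\le2\langle u,u-v\rangle_n$. The third applies (6.1) to each $\mathbf 1_{R_j}$ and to $\hat g_1,\dots,\hat g_{k-1}$, all of which lie in $\mathcal G$. The fourth uses Cauchy–Schwarz with (6.2), and then the choice of $k$. $\square$

**Lemma 2** *Under (A), there are random variables $\xi_n=O_P(\sqrt{\log(n)/n})$ such that, for all $L$ and all $F$ of weight at most $L$,*

$$
|Q_n(F)-Q(F)|\le(1+L)^2\xi_n.
$$

Proof: For $F=\sum_jc_j\mathbf 1_{R_j}$,

$$
F^2-2YF=\sum_{j,l}c_jc_l\mathbf 1_{R_j\cap R_l}-2\sum_jc_jY\mathbf 1_{R_j}.
$$

The inequality therefore holds with $\xi_n=D(1)+D(Y)$, where for $W=1$ or $W=Y$,

$$
D(W)=\sup_R\Big|n^{-1}\sum_{i=1}^nW_i\mathbf 1_R(X_i)-\mathbb{E}[W\mathbf 1_R(X)]\Big|.
$$

The supremum is over all rectangles. It is measurable because rational or infinite endpoints suffice.

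To bound $\mathbb{E}D(W)$, take an independent copy $(X_i',W_i')$ of the sample and independent uniform signs $\sigma_i$, and put $Z_R=\sum_i\sigma_iW_i\mathbf 1_R(X_i)$. Then

$$
n\,\mathbb{E}D(W)\le\mathbb{E}\sup_R\Big|\sum_i\big(W_i\mathbf 1_R(X_i)-W_i'\mathbf 1_R(X_i')\big)\Big|\le2\,\mathbb{E}\sup_R|Z_R|.
$$

The first step is Jensen's inequality. For the second, exchange the $i$th observation with its copy whenever $\sigma_i=-1$, which preserves the joint law, and use the triangle inequality.

Now fix the data. Each of the $2p$ endpoints of $R$ has at most $n+1$ positions relative to the observations, so there are at most $K=(n+1)^{2p}$ different sums $Z_R$. For $\lambda>0$, Jensen's inequality and $e^{|z|}\le e^z+e^{-z}$ give

$$
\exp\Big(\lambda\,\mathbb{E}_\sigma\sup_R|Z_R|\Big)\le\mathbb{E}_\sigma\sup_Re^{\lambda|Z_R|}\le2K\prod_i\cosh(\lambda W_i)\le2K\exp\Big(\frac{\lambda^2}2\sum_iW_i^2\Big).
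$$

Taking logarithms and then expectations over the data, we obtain

$$
\mathbb{E}D(W)\le\frac{2\log(2K)}{\lambda n}+\lambda\,\mathbb{E}W^2.
$$

Choose $\lambda=\sqrt{\log(n)/n}$ and apply Markov's inequality. $\square$

Recall that a tree partition is proper if all its cells have positive probability.

**Lemma 3** *If $d\ge p+1$, the indicators of cells of proper partitions span a dense subspace of $L_2(P)$.*

Proof: Let $O=\{x:x_1\le b_1,\dots,x_p\le b_p\}$ have $P(O)>0$. Start from $\mathbb{R}^p$. For $j=1,\dots,p$, cut the current cell at $x_j=b_j$ and continue with the lower part, but omit the cut if the upper part has probability zero. The current cell always contains $O$. So the result is a proper partition with at most $p+1$ cells, whose last cell differs from $O$ by a null set.

Hence, if $u\in L_2(P)$ is orthogonal to the span, then $\int_Ou\,dP=0$ for all $b\in\mathbb{R}^p$, the case $P(O)=0$ being trivial. The finite measures $u^+dP$ and $u^-dP$ then have the same distribution function, so $u=0$. $\square$

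*Proof of Theorem 1:*
Let $\eta>0$. By Lemma 3, choose a finite sum $h=\sum_jc_j\mathbf 1_{R_j}$ with $\|h-f\|^2\le\eta$, where each $R_j$ is a cell of a proper partition. Put $V=\sum_j|c_j|$. Since $N=o(n)$, the law of large numbers shows that these finitely many partitions are all admissible with probability tending to one. On that event, Lemmas 1 and 2 give, for all $m\ge2$,

$$
\begin{aligned}
\|\hat F_m-f\|^2&=\|h-f\|^2+Q(\hat F_m)-Q(h)\\
&\le\eta+\frac{2s(V+s)}{\sqrt{\log m}}+\Big(1+s\sqrt{dmn/N}\Big)^2\xi_n+(1+V)^2\xi_n.
\end{aligned} \tag{6.3}
$$

Here $V$ is a constant, and $s=O_P(1)$ because $\mathbb{E}s^2=\mathbb{E}Y^2$. For $m=m_n$, the right-hand side is therefore

$$
\eta+O_P\Big(\frac1{\sqrt{\log m_n}}+\frac{m_n\sqrt{n\log n}}{N}\Big),
$$

which is $\eta+o_P(1)$ by (B). As $\eta$ was arbitrary, the theorem follows. $\square$

*Proof of Corollary 1:*
A tree with at most $d-1$ cuts involves at most $d-1$ coordinates, so all tree functions lie in $T_d$. Lemma 3, applied to each set of $d-1$ coordinates, shows that the indicators of cells of proper partitions span a dense subspace of $T_d$. For $F\in T_d$ we have $Q(F)=\|F-f^*\|^2-\|f^*\|^2$. The preceding proof now applies with $f^*$ in place of $f$. $\square$
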